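\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{float,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Cycle-Completion Barriers Without Newton Polytopes:\\
Sign Flips and a Log-Ratio Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth function that vanishes on every DAG reacts slowly when a cycle begins
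to form.  Wu, Chen, Xie, Lian, and Chen proved that if closing a cycle takes
\(q\) new edges, then an exact vector residual vanishes to order at least \(q\),
and an exact nonnegative scalar to order at least \(2q\).  They obtain the
factor two from the Newton polytope of the leading Taylor form.  We obtain it
from one inequality: a nonnegative function is at most the sum of its sign
flips.  The proof needs only Taylor's theorem, keeps the original regularity,
and covers weighted paths without auxiliary variables.
We also shorten the proof of their selection-time law for an isolated cycle.
When the log ratio of the competing edges replaces time, the feasibility-only
law and its stability under a small score follow from one integral with a
bounded integrand.  The same integral gives the exact profile of the
logarithmic transition layer, which was previously only bracketed.
\end{abstract}

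\section{Introduction}

Whether a weighted graph is acyclic depends on which weights are nonzero and
not on their signs.  Continuous DAG learning encodes this property as the zero
set of a smooth function \(h\), and minimizes a score together with a penalty
\(\Psi(h)\).  The standard example is the NOTEARS constraint
\begin{equation}
h_{\exp}(\W)=\tr\exp(\W\circ\W)-d
\end{equation}
on \(d\times d\) adjacency matrices \citep{zheng2018dags}.  DAGMA uses a log
determinant in its place \citep{bello2022dagma}.

\citet{wu2026support} identified a limit common to all such constraints.  Fix a
DAG and some absent edges, at least \(q\) of which must be added before a cycle
appears.  Their lead result, the \emph{completion barrier}, places the Taylor
polynomials of every exact representation in a monomial ideal, and bounds the
order of vanishing below by \(q\) for vectors and \(2q\) for nonnegative
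scalars.  The ideal and the bound \(q\) are immediate.  The content is in the
factor two.

For NOTEARS that factor has a plain explanation.  The constraint is even in each
weight, so a Taylor monomial involving \(q\) edges has degree at least \(2q\).
A general constraint need not be even, and Wu et al.\ recover parity at a vertex
of a Newton polytope.  We observe that the even case already implies the general
one.  The sum of \(h\) over all sign flips is even, still vanishes on DAGs, and
is at least \(h\).

The paper has two parts.
\begin{itemize}
    \item We prove the completion barrier at full strength
    \citep[Theorems~3.3, 4.1, and~5.2]{wu2026support}, along with its weighted
    forms.  The sum over sign flips replaces the passage to a leading
    homogeneous form, the Newton-vertex lemma, and the lift of each weighted
    edge to several auxiliary coordinates.
    \item We prove the selection-time law
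    \citep[Proposition~6.2]{wu2026support}, which is that paper's principal
    dynamical result.  Its original proof matches an entrance region to a
    limiting planar system, with separate entrance estimates for two kinds of
    penalty.  We use one change of variable and one estimate.  As a by-product
    we find the limiting selection time throughout the logarithmic layer.
\end{itemize}

Both theorems are due to Wu et al., whose proofs are the only earlier ones we
know.  Gradient degeneracy for particular polynomial constraints goes back to
\citet{wei2020fears}.  Our tools are classical: summing over a finite group is
routine for nonnegative polynomials \citep{gatermann2004symmetry}, and
hyperbolic coordinates for gradient flows of products appear in
\citet{saxe2014exact}.  The contribution is their use in these two proofs.  We
do not revisit the far-field construction or the score certificates of Wu et
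al., which are independent of both results.
Appendix~\ref{app:prior} itemizes what is borrowed and what is replaced.

\section{Setup and Scope}

We use the definitions of \citet{wu2026support}.  Let \(\Omega\) be an open
subset of the real \(d\times d\) matrices with zero diagonal.

\begin{definition}[Exact representations]
A map \(H:\Omega\to\R^N\) is \emph{vector exact} if its zeros are precisely the
matrices in \(\Omega\) with acyclic support.  A function \(h:\Omega\to\R\) is
\emph{nonnegative exact} if it has the same zeros and \(h\ge0\).
\end{definition}

Take a DAG \(\W\in\Omega\) and a set \(F=\{e_1,\ldots,e_m\}\) of edges absent
from it, with signed coordinate matrices \(\E_1,\ldots,\E_m\).  For \(G=H\) or
\(G=h\), the restriction
\[
G_F(x)=G\Bigl(\W+\sum_{s=1}^m x_s\E_s\Bigr)
\]
is defined near \(0\in\R^m\).  All regularity assumptions concern \(G_F\) near
this point.

\begin{definition}[Completions]
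A set \(S\subseteq[m]\) is a \emph{completion} if adding the edges \(e_s\),
\(s\in S\), to \(\W\) creates a cycle.  Write \(\mathcal C\) for the family of
inclusion-minimal completions and \(x^C=\prod_{s\in C}x_s\).  The
\emph{completion number}, \emph{generator vector}, and \emph{completion ideal}
are
\[
q=\min_{C\in\mathcal C}|C|,\qquad
M(x)=(x^C)_{C\in\mathcal C},\qquad
I=\langle x^C:C\in\mathcal C\rangle .
\]
If \(\mathcal C\) is empty, then \(q=\infty\), \(M=0\), and \(I=0\).
\end{definition}

We use Taylor's theorem in its usual form.  A \(C^k\) map \(f\) differs from its
order-\(k\) Taylor polynomial at zero by \(o(\norm{x}^k)\), and no other
polynomial of degree at most \(k\) has this property.  In particular,
\begin{equation}
f(x)=o(\norm{x}^k)
\quad\Longleftrightarrow\quad
D^\alpha f(0)=0\ \text{ for all }|\alpha|\le k.
\label{eq:taylor}
\end{equation}
If these conditions hold and \(f\) is \(C^{k+1}\), the theorem applied to \(f\)
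and \(Df\) gives
\begin{equation}
f(x)=O(\norm{x}^{k+1}),\qquad Df(x)=O(\norm{x}^k).
\label{eq:remainder}
\end{equation}

\section{Completion Jets and Vector Representations}
\label{sec:vector}

The two short arguments in this section are those of Wu et al.  We state the
first for an arbitrary function so that it can be applied to a sum of sign flips.

\begin{lemma}[Jet ideal]
\label{lem:jet}
Let \(f\) be \(C^k\) near \(0\in\R^m\), with \(f(x)=0\) whenever \(\supp(x)\) is
not a completion.  Then every monomial in its order-\(k\) Taylor polynomial at
zero is divisible by \(x^C\) for some \(C\in\mathcal C\).
\end{lemma}

\begin{proof}
The derivative \(D^\alpha f(0)\) depends only on the restriction of \(f\) to the
coordinates in \(\supp(\alpha)\).  That restriction is zero unless
\(\supp(\alpha)\) contains some \(C\in\mathcal C\).
\end{proof}

Thus the Taylor polynomials of \(H_F\) and \(h_F\) lie in \(I\), component by
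component.  Also, by the definition of \(\mathcal C\), the vector \(M(x)\)
vanishes exactly when \(\supp(x)\) is not a completion.  These two facts are the
jet-ideal theorem of Wu et al.

\begin{theorem}[Vector barrier]
\label{thm:vector}
Let \(H\) be vector exact and \(q<\infty\).  If \(H_F\) is \(C^{q-1}\), then
\(D^\alpha H_F(0)=0\) for all \(|\alpha|\le q-1\).  If \(H_F\) is \(C^q\), then
\(H_F(x)=O(\norm{x}^q)\) and \(DH_F(x)=O(\norm{x}^{q-1})\).
\end{theorem}

\begin{proof}
Whenever \(H_F\) is \(C^k\), Lemma~\ref{lem:jet} gives
\begin{equation}
H_F(x)=O(\norm{M(x)})+o(\norm{x}^k).
\label{eq:vector-envelope}
\end{equation}
Since \(M(x)=O(\norm{x}^q)\), both claims follow from
Eqs.~\eqref{eq:taylor}--\eqref{eq:remainder} with \(k=q-1\).
\end{proof}

\section{Sign Flips and Nonnegative Scalar Representations}
\label{sec:scalar}

Nonnegativity lets us bound \(h_F\) by an even function, to which the same lemma
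applies.

\begin{theorem}[Scalar barrier]
\label{thm:scalar}
Let \(h\) be nonnegative exact and \(q<\infty\).  If \(h_F\) is \(C^{2q-1}\),
then \(D^\alpha h_F(0)=0\) for all \(|\alpha|\le2q-1\).  If \(h_F\) is
\(C^{2q}\), then \(h_F(x)=O(\norm{x}^{2q})\) and
\(Dh_F(x)=O(\norm{x}^{2q-1})\).
\end{theorem}

\begin{proof}
Suppose \(h_F\) is \(C^k\), and put
\[
g(x)=\sum_{\sigma\in\{\pm1\}^m}h_F(\sigma_1x_1,\ldots,\sigma_mx_m).
\]
Sign flips preserve supports, so by Lemma~\ref{lem:jet} each Taylor monomial of
\(g\) is divisible by some \(x^C\).  As \(g\) is even in every variable, the
monomial has even exponents and is divisible by \((x^C)^2\).  The summands of
\(g\) are nonnegative and include \(h_F(x)\), so
\begin{equation}
0\le h_F(x)\le g(x)=O(\norm{M(x)}^2)+o(\norm{x}^k).
\label{eq:scalar-envelope}
\end{equation}
For \(k=2q-1\) this says \(h_F(x)=o(\norm{x}^{2q-1})\), and
Eqs.~\eqref{eq:taylor}--\eqref{eq:remainder} give both claims.
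\end{proof}

This completes the proof of the barrier.  The bounds along rays stated by Wu et
al.\ are the case \(x=tu\).  Because Eqs.~\eqref{eq:vector-envelope}
and~\eqref{eq:scalar-envelope} hold on a whole neighborhood, their weighted
bounds also follow by substitution.

\begin{corollary}[Weighted barriers]
\label{cor:weighted}
Let \(q<\infty\) and \(x(t)=(c_st^{a_s})_{s\in[m]}\), with positive integers
\(a_s\) and \(c_s\ne0\).  Put \(\tau=\min_{C\in\mathcal C}\sum_{s\in C}a_s\), and
let \((G,j)\) be \((H,\tau)\) or \((h,2\tau)\).  If \(G_F\) is \(C^{j-1}\), the
derivatives of \(G_F(x(t))\) of order less than \(j\) vanish at \(t=0\).  If
\(G_F\) is \(C^j\), then \(G_F(x(t))=O(|t|^j)\).
\end{corollary}

\begin{proof}
We have \(M(x(t))=O(|t|^\tau)\) and \(x(t)=O(|t|)\).  Hence
Eq.~\eqref{eq:vector-envelope} or~\eqref{eq:scalar-envelope} gives
\(G_F(x(t))=O(|t|^j)+o(|t|^k)\).  Take \(k=j-1\) and use
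Eq.~\eqref{eq:taylor} for the first claim, and take \(k=j\) for the second.
\end{proof}

\paragraph{Sharpness.}
The examples of Wu et al.\ attain these orders.  Choose \(C\in\mathcal C\) of
weight \(\tau\) and a simple cycle that it creates.  By minimality the cycle uses
all of \(C\), so the product of its weights is \(\beta x^C\) with \(\beta\ne0\).
The vector of all simple-cycle products is therefore an exact residual of norm
\(\Theta(|t|^\tau)\) along \(x(t)\).  Its squared norm is a nonnegative exact
scalar of size \(\Theta(|t|^{2\tau})\).  The same size holds for NOTEARS and
DAGMA, whose expansions over closed walks have nonnegative terms and contain a
positive multiple of \((x^C)^2\).  Unit weights give \(q\) and \(2q\).

\section{From a Log-Ratio Clock to the Selection-Time Law}
\label{sec:time}

The second result measures how long gradient flow takes to choose between two
nearly tied edges.  Its notation is independent of the preceding sections.  An
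isolated \(L\)-cycle carries positive weights \(z=(z_1,\ldots,z_L)\), of which
\(x=z_1\) and \(y=z_2\) compete.  On this cycle the constraint is \(h=\phi(p)\),
where \(p=\prod_iz_i^2\).

Fix \(a>0\), \(b_3,\ldots,b_L>a\), and \(0<r<1\).  The relevant range of \(p\) is
\([0,p_*]\), with \(p_*=a^4\prod_jb_j^2\).  Assume that \(\phi\) is \(C^1\) there,
with \(\phi(0)=0\) and \(\phi'>0\).  Assume also that \(\Psi\) is \(C^1\), that
\(\Psi'>0\) on \((0,\phi(p_*)]\), and that \(\Psi'(s)\sim cs^\nu\) as
\(s\downarrow0\), where \(c>0\) and \(\nu\ge0\).  For \(\gamma\ge0\), take any
maximal positive solution of
\begin{equation}
\dot z=-\nabla\bigl[\Psi(h)+\gamma y^2/2\bigr],\qquad
z(0)=(a+\varepsilon,\,a-\varepsilon,\,b_3,\ldots,b_L),
\label{eq:flow}
\end{equation}
and let \(T_\gamma\) be the first time at which \(y/x=r\).  Put
\[
B=\prod_{j\ge3}(b_j^2-a^2),\qquad
I_\nu(r)=\int_{r^2/(1-r^2)}^\infty\frac{du}{[u(u+1)]^{\nu+1}},\qquad
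\Lambda=\begin{cases}1,&\nu>0,\\ \log(1/\varepsilon),&\nu=0.\end{cases}
\]

\begin{theorem}[Selection time and score crossover]
\label{thm:time}
Let \(\varepsilon\downarrow0\), with \(\gamma\) allowed to depend on
\(\varepsilon\).
\begin{enumerate}
\item[(i)] For \(\gamma=0\), all differences \(z_i^2-z_j^2\) are constant in
time, and
\[
T_0\sim\frac{I_\nu(r)}{4c[\phi'(0)B]^{\nu+1}(4a\varepsilon)^{2\nu+1}}.
\]
\item[(ii)] If \(\gamma T_0\Lambda\to0\), then \(T_\gamma/T_0\to1\).
\item[(iii)] If \(\gamma T_0\to\infty\), then \(T_\gamma/T_0\to0\).
\item[(iv)] Replace \(\gamma y^2/2\) by any smooth score \(S\), and start from any
positive \(x_0,y_0\) with \(y_0/x_0>r\).  If the margin
\(m_{\rm sc}=y^{-1}\partial_y[S+\Psi(h)]-x^{-1}\partial_x[S+\Psi(h)]\) stays at
least \(\gamma_{\rm flow}>0\) along the flow until \(y/x=r\), that ratio is
reached by time \(\gamma_{\rm flow}^{-1}\log(y_0/(rx_0))\).
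\end{enumerate}
\end{theorem}

\begin{proof}
Let \(\theta=\log(x/y)\), so the target is \(\theta=\ell:=\log(1/r)\).  For any
score the chain rule gives \(\dot\theta=m_{\rm sc}\), which proves (iv).

\emph{The flow.}  Equation~\eqref{eq:flow} reads
\[
z_i\dot z_i=-\kappa\,(xy)^{2\nu+2}-\gamma y^2\,\mathbf 1\{i=2\},\qquad
\kappa=2\,\frac{\Psi'(\phi(p))\,\phi'(p)}{p^\nu}\prod_{j\ge3}z_j^{2\nu+2}.
\]
This gives the conservation claim in (i).  For every \(\gamma\), all weights
decrease, \(z_j^2=x^2+b_j^2-(a+\varepsilon)^2\) for \(j\ge3\), and the gap
\(\delta=x^2-y^2\) obeys \(\dot\delta=2\gamma y^2\).  In particular,
\(\delta\ge\delta_0=4a\varepsilon\).  The fraction in \(\kappa\) extends to a
positive continuous function on \([0,p_*]\), equal to \(c\phi'(0)^{\nu+1}\) at
zero.  So there are constants \(\kappa_\pm\) such that, for small \(\varepsilon\)
and uniformly in \(\gamma\),
\begin{equation}
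0<\kappa_-\le\kappa\le\kappa_+,\qquad
\kappa\to\kappa_0:=2c[\phi'(0)B]^{\nu+1}\quad\text{as }(x,\varepsilon)\to0.
\label{eq:kappa}
\end{equation}

\emph{The clock.}  Set \(n=2\nu+1\), \(\eta=\gamma/\delta_0^n\),
\(R=(\delta/\delta_0)^n\ge1\), and \(w(\theta)=(2\sinh\theta)^{2\nu}\).  Since
\(\delta=2xy\sinh\theta=y^2(e^{2\theta}-1)\),
\[
\dot\theta=\gamma+\kappa\delta(xy)^{2\nu}
=\delta_0^n\Bigl(\eta+\frac{\kappa R}{w}\Bigr),\qquad
\dot R=\frac{2n\gamma R}{e^{2\theta}-1}.
\]
While \(\theta\le\ell\), we have \(y\ge rx\ge r\sqrt{\delta_0}\), so the solution
stays in a compact subset of the positive orthant, and
\(\dot\theta\ge\delta_0^n\kappa_-/w(\ell)\).  Thus \(\theta\) increases from
\(\theta_0\sim2\varepsilon/a\) to \(\ell\) in finite time.  Moreover,
\(\dot\theta\ge\gamma\) gives \(\gamma T_\gamma\le\ell\), which proves (iii).
With \(\theta\) as the independent variable,
\begin{equation}
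\delta_0^nT_\gamma=\int_{\theta_0}^{\ell}\frac{w\,d\theta}{\eta w+\kappa R},
\qquad
\frac{dR}{d\theta}=\frac{2n\eta}{e^{2\theta}-1}\cdot\frac{wR}{\eta w+\kappa R}.
\label{eq:clock}
\end{equation}

\emph{The limit.}  The second formula gives
\(dR/d\theta\le n\eta w/(\kappa_-\theta)\), and \(w=O(\theta^{2\nu})\) on
\((0,\ell]\).  Hence, uniformly in \(\theta\),
\begin{equation}
R-1=O\Bigl(\eta\int_{\theta_0}^{\ell}s^{2\nu-1}\,ds\Bigr)=O(\eta\Lambda).
\label{eq:gap}
\end{equation}
Suppose \(\eta\Lambda\to0\).  Then \(\eta\to0\) and \(R\to1\).  At each fixed
\(\theta\in(0,\ell]\) we get \(x^2=\delta/(1-e^{-2\theta})\to0\), so
\(\kappa\to\kappa_0\).  The integrand in Eq.~\eqref{eq:clock} is at most
\(w(\ell)/\kappa_-\), and bounded convergence yields
\begin{equation}
\delta_0^nT_\gamma\longrightarrow
\frac1{\kappa_0}\int_0^\ell w\,d\theta=\frac{I_\nu(r)}{2\kappa_0}.
\label{eq:limit}
\end{equation}
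The equality is the substitution \(u=1/(e^{2\theta}-1)\), for which
\(u(u+1)=(2\sinh\theta)^{-2}\) and \(du=-2u(u+1)\,d\theta\).  Taking \(\gamma=0\)
proves (i).  It follows that \(\gamma T_0=\eta\,\delta_0^nT_0\asymp\eta\), so
Eq.~\eqref{eq:limit} also proves (ii).
\end{proof}

For \(\nu>0\), parts (i)--(iii) locate the crossover at
\(\gamma\asymp T_0^{-1}\asymp\varepsilon^{2\nu+1}\).  At \(\nu=0\) the logarithm
is the integral of \(ds/s\) in Eq.~\eqref{eq:gap}, and parts (ii) and (iii) leave
a range of scores undecided.  Wu et al.\ show that the logarithm cannot be
dropped by giving an example in a limiting system.  Equation~\eqref{eq:clock}
settles the whole range for the flow itself.

\begin{proposition}[Profile of the logarithmic layer]
\label{prop:layer}
If \(\nu=0\) and \(\gamma T_0\log(1/\varepsilon)\to\mu\in[0,\infty]\), then
\[
\frac{T_\gamma}{T_0}\longrightarrow\frac{\log(1/r)}{\log(1/r)+\mu},
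\]
where the right side is zero for \(\mu=\infty\).
\end{proposition}

The proof is in Appendix~\ref{app:layer}.  By passing to subsequences, one sees
that at \(\nu=0\) the condition in (ii) is necessary as well as sufficient.
Likewise, \(T_\gamma/T_0\to0\) exactly when
\(\gamma T_0\log(1/\varepsilon)\to\infty\).

\section{Implications}

Apart from smoothness, the doubling of the order uses three properties: the
constraint is nonnegative, it vanishes on DAGs, and small candidate weights may
take either sign.  It needs neither a symmetry of \(h\) nor positivity on cyclic
graphs.  The third property is essential.  On nonnegative weights, the two-cycle
product \(x_1x_2\) is nonnegative and exact but has order \(q=2\).  Formulations
that restrict the weights in this way \citep{rey2026nonnegative} remove the
reflections on which the proof depends.

For the dynamics, a score \(\gamma y^2/2\) acts in two ways.  It adds \(\gamma\)
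to the speed of the log ratio, and it widens the gap \(x^2-y^2\), which
strengthens the feasibility force.  When \(\nu=0\), the second effect becomes
significant first, at \(\gamma\asymp\varepsilon/\log(1/\varepsilon)\).  Like the
original law, this conclusion concerns gradient flow on a single cycle and gives
no iteration bound for a general learning problem.

\appendix
\paragraph{Appendix guide.}
Appendix~\ref{app:layer} proves the endpoint profile, on which none of the three
theorems depends.  Appendix~\ref{app:prior} compares the arguments with their
predecessors.

\section{Proof of the Logarithmic-Layer Profile}
\label{app:layer}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
Here \(n=1\), \(w=1\), and \(\Lambda=\log(1/\varepsilon)\).
Equation~\eqref{eq:limit} gives \(\delta_0T_0\to\ell/\kappa_0\), so the hypothesis
says \(\eta\Lambda\to\mu\kappa_0/\ell\).  Equation~\eqref{eq:clock} becomes
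\begin{equation}
\delta_0T_\gamma=\int_{\theta_0}^\ell\frac{d\theta}{\eta+\kappa R},\qquad
R(\theta)=1+\eta\int_{\theta_0}^{\theta}J(s)\,\frac{ds}{s},\qquad
J(s)=\frac{2s}{e^{2s}-1}\cdot\frac1{\kappa(s)+\eta/R(s)}.
\label{eq:layer}
\end{equation}
Both \(J\) and the first integrand are at most \(1/\kappa_-\).  Fix
\(\theta\in(0,\ell]\).

Suppose \(\mu<\infty\).  Then \(\eta\to0\), and \(R\) is uniformly bounded by
Eq.~\eqref{eq:gap}.  Substituting \(s=\varepsilon^v\) gives
\[
R(\theta)=1+\eta\Lambda
\int_{\log\theta/\log\varepsilon}^{\log\theta_0/\log\varepsilon}
J(\varepsilon^v)\,dv,
\]
and the limits of integration tend to \(0\) and \(1\).  For fixed \(v\in(0,1)\),
at log ratio \(s=\varepsilon^v\) we have
\(x^2=\delta_0R/(1-e^{-2s})=O(\varepsilon^{1-v})\).  Thus
\(J(\varepsilon^v)\to1/\kappa_0\) by Eq.~\eqref{eq:kappa}, and bounded
convergence gives \(R(\theta)\to1+\mu/\ell\).  At the fixed log ratio \(\theta\)
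we also have \(x^2=O(\varepsilon)\), so \(\kappa(\theta)\to\kappa_0\).  Bounded
convergence in the first integral of Eq.~\eqref{eq:layer} now gives
\(\delta_0T_\gamma\to\ell/[\kappa_0(1+\mu/\ell)]\).  Dividing by \(\delta_0T_0\)
proves the claim.

Suppose \(\mu=\infty\).  The function \(2s/(e^{2s}-1)\) is at least some constant
\(c_\ell>0\) on \((0,\ell]\), so
\[
R(\theta)\ge\frac{c_\ell\,\eta}{\kappa_++\eta}\log\frac{\theta}{\theta_0}
\ge\frac{c_\ell}{2}\min\Bigl\{\frac{\eta}{\kappa_+},1\Bigr\}
\log\frac{\theta}{\theta_0}.
\]
The right side tends to infinity, because \(\log(\theta/\theta_0)\sim\Lambda\) and
\(\eta\Lambda\to\infty\).  Bounded convergence gives \(\delta_0T_\gamma\to0\), and
hence \(T_\gamma/T_0\to0\).
\end{proof}

\section{Relation to Prior Work}
\label{app:prior}

Table~\ref{tab:prior} records the origin of each ingredient.  The citations
assign credit; no proof above assumes a result from these papers.

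\begin{table}[H]
\centering
\small
\caption{Earlier arguments and their role in the present proofs.}
\label{tab:prior}
\begin{tabular}{p{0.18\textwidth}p{0.37\textwidth}p{0.35\textwidth}}
\toprule
Work & Argument there & Treatment here \\
\midrule
\citet{wu2026support}, Sections~3--4
& The completion ideal, vanishing on coordinate subspaces, the vector barrier,
and the cycle-product example.
& Retained in Section~\ref{sec:vector} and in the sharpness paragraph. \\
\addlinespace
\citet{wu2026support}, Section~5; \citet{reznick1978extremal}
& The first nonzero Taylor form is globally nonnegative.  Exposing a vertex of
its Newton polytope along monomial curves shows that the vertex is even.
Weighted paths need a lift to auxiliary coordinates.
& Replaced by \(h_F\le g\).  Their proof of the vertex lemma also varies signs,
after isolating one monomial.  Summing over signs first removes the need to
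isolate it. \\
\addlinespace
\citet{wu2026support}, Section~6
& An improper integral handles \(\gamma=0\).  For small \(\gamma>0\), the proof
uses a limiting system, two entrance estimates, continuous dependence,
transversality, and an iterated limit.  The log ratio gives parts (iii) and (iv).
& We keep their squared-weight equations and their proofs of (iii) and (iv).
Using the log ratio as the clock reduces (i) and (ii) to
Eqs.~\eqref{eq:clock}--\eqref{eq:gap} and yields
Proposition~\ref{prop:layer}. \\
\addlinespace
\citet{gatermann2004symmetry}
& Group averaging reduces sum-of-squares problems for invariant polynomials.
& The group sum is an upper bound for a function that need not be invariant. \\
\addlinespace
\citet{saxe2014exact}; \citet{du2018algorithmic};
\citet{ginsburg2020regularization}
& Gradient flows of products conserve differences of squares and admit
hyperbolic coordinates.  Weight decay changes those differences.
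& We track the changing difference as a function of \(\log(x/y)\), which ranges
over a bounded interval. \\
\bottomrule
\end{tabular}
\end{table}

\end{document}
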